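\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Nb}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Superquadratic phases in the Hegselmann-Krause dynamics]{Superquadratic phases and width-dependent lower bounds for the freezing time in the one-dimensional Hegselmann-Krause dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $g(n)$ be the largest number of steps for which $n$ agents obeying the one-dimensional Hegselmann-Krause dynamics can keep the same receptivity graph without freezing. The known bounds were $\Omega(n^2)$, due to Wedin and Hegarty, and $O(n^3)$. We prove that $g(n)$ has order $n^{13/6}$, up to logarithmic factors. We also bound the worst-case freezing time when the initial opinions span at most $L$ confidence bounds. It is $\Omega(nL^2)$ for $n^{1/3}\le L\le n$, which extends the recent cubic bound of Ye and Goel, and it is $\Omega(n^{6/5-\epsilon})$ for a sufficiently large constant $L=L(\epsilon)$.
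\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

Bounded confidence models describe populations in which people listen only to those whose views are close to their own. The best known is the \emph{Hegselmann-Krause model} \cite{HK}, or HK-model. Agents $1,\dots,n$ hold real opinions $x_t(1)\le\dots\le x_t(n)$ at times $t=0,1,\dots$, and update simultaneously by the rule
\begin{equation}\label{eq:update}
x_{t+1}(a)=\frac{1}{|\Nb_t(a)|}\sum_{b\in\Nb_t(a)}x_t(b),\qquad \Nb_t(a)=\{b:|x_t(b)-x_t(a)|\le1\}.
\end{equation}
The confidence bound has been scaled to one, and the rule preserves the order of the agents. The \emph{receptivity graph} $G_t$ joins $a$ to every member of $\Nb_t(a)$, itself included. A configuration is \emph{frozen} if adjacent agents always have equal opinions, and its \emph{width} is the distance between its extreme opinions.

Every configuration eventually freezes. Write $f_1(n)$ for the longest time that this can take. The bound $f_1(n)=O(n^5)$ of \cite{MBCF} was lowered to $O(n^3)$ in \cite{BBCN} and \cite{MT}. For some years only linear lower bounds were available, among them an example of Kurz \cite{Ku} of width less than two. Wedin and Hegarty \cite{WH} obtained $\Omega(n^2)$ from a dumbbell, in which two large clusters are joined by a long chain. Very recently, Ye and Goel \cite{YG} proved that $f_1(n)=\Theta(n^3)$.

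The order of $f_1(n)$ is thus settled, but the theorem of Wedin and Hegarty can be pushed in two other directions. First, their proof shows that the receptivity graph can stay \emph{exactly the same} for $\Omega(n^2)$ steps. The chain in \cite{YG} does not improve on this, since it acquires new edges every $O(n^2)$ steps. Second, both examples have width of order $n$, whereas the model is usually run with opinions in $[0,1]$ and a fixed confidence bound, that is, with constant width.

\begin{definition}\label{def:phase}
A \emph{phase of length $T$} is a trajectory $x_0,\dots,x_T$ of (\ref{eq:update}) such that $G_0=\dots=G_T$ and $x_T$ is not frozen. Among initial configurations with at most $n$ agents and width at most $L$, let $g(n,L)$ be the greatest length of a phase and $f_1(n,L)$ the greatest freezing time. Put $g(n)=\max_L g(n,L)$.
\end{definition}

As far as we know, the best bounds in the literature are $\Omega(n^2)=g(n)=O(n^3)$ and
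\begin{equation}\label{eq:known}
\Omega(n+L^3)=f_1(n,L)=O(n^2L),\qquad 2\le L\le n.
\end{equation}
The lower bound in (\ref{eq:known}) comes from \cite{Ku} and from \cite{YG} applied to about $L$ agents. The upper bound can be read off from the proof in \cite{BBCN}.

Our main example is a dumbbell whose bar is loaded with weights at regular intervals.

\begin{definition}\label{def:config}
Let $k\ge4$, $J\ge 2$, $\Lambda\ge1$ and $N\ge2k^4$ be integers, and let $M=\lfloor k^4/4\rfloor$. A \emph{weight} is a sequence of three clusters of sizes $1,M,1$. A \emph{bar} is a sequence of clusters of sizes $k^2,k,\dots,k,k^2$, where $k$ occurs $\Lambda+1$ times. The \emph{loaded dumbbell} consists, from left to right, of
\[
N,\ 1,\ k^2-1,\ \text{weight},\ \text{bar},\ \text{weight},\ \dots,\ \text{bar},\ \text{weight},\ k^2-1,\ 1,\ N,
\]
with $3J$ bars in all. Two agents are adjacent if they lie in the same cluster, in consecutive clusters, or in the same weight.
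\end{definition}

The positions, given in Section \ref{sect:lower}, make the outer thirds move inwards rigidly while the middle third contracts. The end clusters tolerate very little disturbance before they see a new agent. The weights delay the arrival of the disturbance from the middle.

To state the results, put
\[
B(n,L)=\min\{n^{6/5}L^{7/5},\ n^{4/3}L,\ n^{13/6}\}.
\]
The minimum passes from one term to the next at $L=n^{1/3}$ and at $L=n^{5/6}$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $L\ge60$,
\[
f_1(n,L)>g(n,L)\ge c\,n^{-120/L}\,\frac{B(n,L)}{\log^2n}.
\]
The configuration which shows this has at most $L$ distinct opinions.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that $g(n,L)\le C\,B(n,L)\log n$ for all $n\ge2$ and $L\ge1$.
\end{theorem}

Thus $g(n,L)$ is determined up to a factor $O(\log^3n)$ whenever $L\ge\max\{60,\log n\}$. In particular,
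\[
\Omega\big(n^{13/6}/\log^2n\big)=g(n)=O\big(n^{13/6}\log n\big).
\]
It follows that a trajectory with cubic freezing time must change its graph $\Omega(n^{5/6}/\log n)$ times. For fixed $L$, Theorem \ref{thm:lower} gives a freezing time of at least $n^{6/5-120/L-o(1)}$. For $L>600$ this appears to be the first superlinear lower bound with opinions in $[0,1]$ and a fixed confidence bound. At larger widths we gain more by letting the graph change.

\begin{theorem}\label{thm:freeze}
There are absolute constants $c>0$ and $n_0$ such that $f_1(n,L)\ge c\,nL^2$ for $n\ge n_0$ and $n^{1/3}\le L\le n$.
\end{theorem}

The case $L=n$ is the theorem of \cite{YG}, and the case $L=\sqrt n$ already gives quadratic freezing time. Theorems \ref{thm:lower} and \ref{thm:freeze} together improve the lower bound in (\ref{eq:known}) by an unbounded factor whenever $601\le L=o(n)$.

Several ideas come from earlier work. A heavy end cluster with a single close neighbour appears in \cite{Ku} and \cite{WH}, and \cite{WH} estimates gaps by means of a random walk. Tensions, defined below, and their averaging property along a chain are from \cite{YG}, as is the shape of the three outermost clusters. The example for Theorem \ref{thm:freeze} is a modification of the chain in \cite{YG}. The cells there lose a fraction of their length which tends to zero as the tension grows, while ours lose a constant fraction, so we need estimates that are uniform in the tension. The walk of Lemma \ref{lem:walk} is the dual of simple random walk in the sense of Siegmund \cite{S}, and part (iii) of that lemma is a discrete form of Tanaka's formula. None of these results is assumed in the proofs.

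We end the introduction with some notation. A graph on $\{1,\dots,n\}$ is \emph{ordered} if each neighbourhood $\Nb(a)$ is an interval containing $a$ whose endpoints are non-decreasing in $a$. Receptivity graphs are ordered. Let $d_a=|\Nb(a)|$, and let $Pu(a)$ be the mean of a vector $u$ over $\Nb(a)$. For $0\le j\le n$, the \emph{cut} $j$ separates the agents $a\le j$ from the others, and we give it the coordinate $s_j=d_1+\dots+d_j$. Let $K_{ij}$ be the number of edges crossing both cuts $i$ and $j$. The \emph{gaps} of $u$ are $\nabla u(i)=u(i+1)-u(i)$ for $0<i<n$, and its \emph{tension} at the cut $j$ is
\[
\tau[u](j)=\sum_{a\le j<b,\ b\in\Nb(a)}\big(u(b)-u(a)\big)=\sum_{0<i<n}K_{ij}\nabla u(i).
\]
The tension vanishes at $0$ and $n$, and
\begin{equation}\label{eq:drag}
\tau[u](a)-\tau[u](a-1)=d_a\,(Pu-u)(a).
\end{equation}
Implied constants are absolute unless a subscript says otherwise.

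\section{Proof of Theorem \ref{thm:lower}}\label{sect:lower}

The first lemma is used in all three proofs.

\begin{lemma}\label{lem:walk}
For every ordered graph there is a stochastically monotone Markov chain $X_0,X_1,\dots$ on the cuts, absorbed at $0$ and $n$, with the following properties. Here $S_t=s_{X_t}$, and a subscript on $\Pb$ or $\E$ gives the starting cut.
\begin{enumerate}
\item[(i)] $\nabla(Pu)(i)=\sum_j\nabla u(j)\,\Pb_j(X_1=i)$ for $0<i<n$.
\item[(ii)] $\tau[Pu](j)=\E_j\,\tau[u](X_1)$.
\item[(iii)] $S_t$ is a martingale, and $\E_j(S_1-s_i)_+=(s_j-s_i)_++K_{ij}$.
\item[(iv)] A step from $j$ can pass over an agent only if that agent has a neighbour on the opposite side of $j$. No step lands between two agents with equal neighbourhoods.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_j=P\mathbf 1_{(j,n]}$, so that $q_j(a)$ is the fraction of $\Nb(a)$ to the right of the cut $j$. This is non-decreasing in $a$, because the graph is ordered, and non-increasing in $j$. Hence
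\[
\Pb_j(X_1<a)=q_j(a),\qquad 1\le a\le n,
\]
defines a monotone chain, which is absorbed at $0$ and $n$ and satisfies (iv). Applying $P$ to $u=u(1)+\sum_j\nabla u(j)\mathbf 1_{(j,n]}$ gives (i).

Put $v=Pu-u$. By (\ref{eq:drag}),
\[
\E_j\,\tau[u](X_1)-\tau[u](j)=\sum_{b>j}d_b(1-q_j(b))\,v(b)-\sum_{a\le j}d_aq_j(a)\,v(a).
\]
In each sum the coefficient counts the neighbours of the agent across $j$. So the right side is $\tau[v](j)$, which proves (ii). In the same way,
\begin{align*}
\E_j(S_1-s_i)_+&=\sum_{b>i}d_b(1-q_j(b))=K_{ij}&&(i\ge j),\\
\E_j(s_i-S_1)_+&=\sum_{a\le i}d_aq_j(a)=K_{ij}&&(i\le j).
\end{align*}
Subtracting these for $i=j$ shows that $S_t$ is a martingale, and the rest of (iii) follows.
\end{proof}

In both of our examples the agents are grouped into clusters, and consecutive clusters are adjacent. In addition, some disjoint triples of consecutive clusters, of sizes $w,w',w$, are \emph{closed}, meaning that their outer clusters are adjacent too. Call a cut \emph{proper} if it lies between two clusters. By (iv), a walk started at a proper cut stays on proper cuts until it is absorbed.

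Consider a vector which is constant on clusters. At a proper cut outside the closed triples, between clusters of sizes $w$ and $w'$, the gap $y$ and the tension $\tau$ satisfy $y=\tau/(ww')$. At the two cuts of a closed triple we have $\tau=ww'y+w^2(y+y')$ and $\tau'=ww'y'+w^2(y+y')$, so
\begin{equation}\label{eq:triple}
y=\frac{(w+w')\tau-w\tau'}{ww'(w'+2w)},\qquad y+y'=\frac{\tau+\tau'}{w(w'+2w)}.
\end{equation}
Therefore the tensions at the proper cuts can be prescribed freely, and they determine the vector up to translation.

For the rest of this section the graph is the loaded dumbbell, and we put $F=k^2-1$ and $\omega=F^2/(2N)\le1/4$.

\begin{lemma}\label{lem:realise}
Let $x$ be constant on clusters. Suppose that its tension lies in $[F-1,F+1]$ at every proper cut, and in $[F-\omega,F]$ at the first three and the last three. Then $x$ is non-decreasing and its receptivity graph is the loaded dumbbell.
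\end{lemma}

\begin{proof}
Call a gap long if the sizes on its two sides have product $k^2$ or $k^2-1$. Long gaps lie in $[1-2/k^2,1]$. A gap with product $k^3$ lies in $(2/k^2,1/k]$. By (\ref{eq:triple}), the two gaps in a weight are at least $(k^2-3)/(M+2)>2/k^2$, and their sum is at most $2k^2/(M+2)<1$. The first gap lies in $(\omega/F,1]$ and the second is at least $1-\omega/F$, and likewise at the right end.

So all the required edges are present. Any two consecutive gaps, other than the two in a weight, include a long one and have sum greater than one. So there are no further edges.
\end{proof}

A \emph{link} is a cut between two clusters of size $k$. Each bar has $\Lambda$ links. The \emph{level} of a cut is the number of weights whose middle cluster lies to its left, so the $l$th bar has level $l$.

\begin{lemma}\label{lem:cross}
Suppose that $J=r\kappa$, with integers $r\ge1$ and $\kappa\ge2$. The walk started at a proper cut of level $0$ reaches level $J$ within $T$ steps with probability at most $\big(100T/(\Lambda k^6\kappa^2)\big)^r$.
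\end{lemma}

\begin{proof}
By Lemma \ref{lem:walk}(iv), a step changes the level by at most one. Start at a proper cut of level $l\le J-\kappa$, and let $\Phi(s)=k^{-2}\sum_i(s-s_i)_+$, where $i$ runs over the links of bars $l+1,\dots,l+\kappa-1$. For a link $i$ we have $K_{ii}=k^2$, and $K_{ij}=0$ at every other proper cut $j$. So $\Phi(S_t)$ starts at zero and, by (iii), has drift at most one per step. On level $l+\kappa$ it is at least
\[
k^{-2}\Lambda M^2\big(1+2+\dots+(\kappa-1)\big)\ge\Lambda k^6\kappa^2/100.
\]
By optional stopping, that level is reached within $T$ steps with probability at most $100T/(\Lambda k^6\kappa^2)$. Now use the strong Markov property $r$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put
\begin{equation}\label{eq:H}
L'=\min\{L,n^{5/6}\},\qquad H=\min\{L,n^{1/3}\},\qquad\text{so that}\quad B(n,L)=n^{6/5}L'H^{2/5}.
\end{equation}
Let $\gamma>0$ be a small absolute constant, let $n$ be large, and choose
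\begin{gather*}
r=\lfloor\min\{H/60,\log n\}\rfloor,\qquad\kappa=\lfloor H/(30r)\rfloor,\qquad J=r\kappa,\\
\Lambda=\lfloor L'/H\rfloor,\qquad k=\lfloor\gamma(n^2/H)^{1/10}\rfloor,\qquad N=\lfloor n/4\rfloor.
\end{gather*}
Then $\kappa\ge2$, $H/45\le J\le H/30$ and $k\ge 4$, and
\begin{equation}\label{eq:budget}
k^4\le n^{4/5},\qquad Jk^{10}\le\gamma n^2,\qquad Jk^4\le\gamma n,\qquad J\Lambda k\le\gamma n.
\end{equation}
There are $2N+O(Jk^4+J\Lambda k)\le n$ agents, in $3J\Lambda+18J+9\le30J\Lambda\le L$ clusters.

We specify the initial configuration through its velocities. Let $\mathcal M$ be the set of the $J\Lambda$ links in the middle $J$ bars, and let $\nu=(F-\omega/2)/(N(N+1))\le F/N^2$. Let $v$ be the vector with $v(1)=\nu$ which drops by $2\nu/(J\Lambda)$ at each cut in $\mathcal M$ and is otherwise constant. It is antisymmetric, so $\sum_ad_av(a)=0$. Let $x_0$ be constant on clusters, with tension $\sum_{a\le j}d_av(a)$ at each proper cut $j$. By (\ref{eq:drag}), $Px_0-x_0=v$. Put $x_t=P^tx_0$ and $\tau_t=\tau[x_t]$.

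The tension $\tau_0$ is symmetric, equals $F-\omega/2$ at the first proper cut, and increases towards the middle. Up to the third proper cut it increases by
\[
\nu\big(N+1+F+F(F+2)\big)\le2F/N\le\omega/2.
\]
By (\ref{eq:budget}), its total increase is at most $\nu\cdot O(N+Jk^8+J\Lambda k^2)\le1$, if $\gamma$ is small and $n$ is large.

Now let $T=\lfloor n^{-1/r}\Lambda k^6\kappa^2/100\rfloor$. On proper cuts, $\tau[v]=-2\nu k^2(J\Lambda)^{-1}\mathbf 1_{\mathcal M}$. So Lemma \ref{lem:walk}(ii) gives, for proper $j$,
\[
\tau_0(j)-\tau_t(j)=\frac{2\nu k^2}{J\Lambda}\sum_{u<t}\Pb_j(X_u\in\mathcal M).
\]
For $t\le T$ this is non-negative and at most
\[
\frac{Jk^{10}}{50N^2}\,\Pb_j(X\text{ visits }\mathcal M\text{ by time }T)\le\frac12\,\Pb_j(X\text{ visits }\mathcal M\text{ by time }T).
\]
At the first three proper cuts the probability is at most $1/n\le\omega$, by Lemma \ref{lem:cross}. By symmetry the same holds at the last three. Hence Lemma \ref{lem:realise} applies to $x_0,\dots,x_T$, and these form a phase. No gap exceeds one, so the width is at most $L$.

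Finally, $T=\Omega(n^{-1/r}r^{-2}\Lambda J^2k^6)=\Omega(n^{-1/r}r^{-2}B(n,L))$. For large $n$ we have $r\le\log n$ and $1/r\le120/L+2/\log n$, which gives the stated bound.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sect:upper}

Let $x_0,\dots,x_T$ be a phase with graph $G$ and width at most $L$. We may pass to a component which is not frozen at time $T$. As $B(n,L)$ is increasing in $n$ and at least $n$, we may assume that $G$ is connected, that it has exactly $n$ agents, and that $T>2n$. The graph is not complete, since otherwise $x_1$ would be frozen. In particular $n\ge3$.

The idea is that the tension next to a large group of agents has to stay just below an integer, while the walk forces it down. We first remove short-lived fluctuations.

\begin{lemma}\label{lem:smooth}
Let $T'=T-2n$. There is a phase $z_0,\dots,z_{T'}$ with graph $G$ and width at most $L$ whose gaps $y_t=\nabla z_t$ and velocities $v_t=Pz_t-z_t$ satisfy, for all $i$ and all $t,t'\le T'$,
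\[
y_t(i)\le8\,y_{t'}(i),\qquad|\nabla v_t(i)|\le4\,y_0(i)/n.
\]
\end{lemma}

\begin{proof}
Fix $i$, and put
\[
\alpha=|\Nb(i+1)\setminus\Nb(i)|/d_{i+1},\qquad\beta=|\Nb(i)\setminus\Nb(i+1)|/d_i,\qquad\rho=\max\{\alpha,\beta\}.
\]
Let $x$ be any configuration with graph $G$, and $\mu$ its mean over $\Nb(i)\cap\Nb(i+1)$. Then $0\le Px(i+1)-\mu\le2\alpha$ and $0\le\mu-Px(i)\le2\beta$, so $0\le\nabla(Px)(i)\le4\rho$. Suppose also that $|Px-x|\le1/2$ everywhere. The agents of $\Nb(i+1)\setminus\Nb(i)$ then lie beyond $x(i)+1\ge Px(i)+1/2$, so $\nabla(Px)(i)\ge\alpha/2$. The same holds with $\beta$, and so $\nabla(Px)(i)\ge\rho/2$.

For $-1\le t\le T'$ put $z_t=\frac1{2n}\sum_{u=1}^{2n}x_{t+u}$. The non-decreasing vectors with receptivity graph $G$ form a convex set, so each $z_t$ has graph $G$, and $z_t=Pz_{t-1}$. Moreover $Pz_t-z_t=(x_{t+2n+1}-x_{t+1})/(2n)$. A connected configuration has width less than $n$, so this vector is bounded by $1/2$. The first paragraph now gives $\rho/2\le y_t(i)\le4\rho$ and $|\nabla v_t(i)|\le2\rho/n$ for $t\ge0$.
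\end{proof}

From now on positions refer to $z_t$. Put $\tau_t=\tau[z_t]$ and $F=\max_{t,j}\tau_t(j)$. Since $G$ is connected and not complete, some edge is longer than $1/2$, so $F>1/2$. By Lemma \ref{lem:smooth},
\begin{equation}\label{eq:persist}
\max_j\tau_t(j)\ge F/8\qquad(0\le t\le T').
\end{equation}
Write $p_j=K_{jj}$ for the number of edges crossing $j$.

\begin{lemma}\label{lem:blocks}
Let $m\ge10^5F$. The agents of degree at least $m$ are covered by disjoint intervals of agents, called \emph{blocks}, each containing such an agent. A block of size $M$ satisfies $M\ge m/2$ and has the following properties for all $t\le T'$.
\begin{enumerate}
\item[(a)] The members with no neighbour outside the block form an interval, the \emph{core}. There are at most $4F$ other members, of total degree at most $5FM$. The whole block has total degree at most $M^2+4F$.
\item[(b)] At each of the two cuts $j$ bounding the block, $p_j-8F^2/M\le\tau_t(j)\le p_j$.
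\item[(c)] Between those two cuts, $\tau_t$ is within $80F^2/n$ of the linear interpolation, in the coordinate $s$, of its values at them.
\end{enumerate}
\end{lemma}

\begin{proof}
The edges at any agent $a$ have total length at most $\tau_t(a-1)+\tau_t(a)\le2F$. Suppose that $d_a\ge m$, and let $\mathcal A$ be the set of agents within $1/100$ of $a$ at time $0$. It is a clique of size $M\ge d_a-200F\ge m/2$. If $b$ and $b'$ are both adjacent to all of $\mathcal A$, then summing the triangle inequality over $\mathcal A$ gives
\begin{equation}\label{eq:diam}
|z_t(b)-z_t(b')|\le4F/M<1/100.
\end{equation}
Hence every agent within $0.9$ of $a$ at time $0$ belongs to $\mathcal A$, and the gaps bounding $\mathcal A$ exceed $1/2$ at time $0$. It follows that two such sets are equal or disjoint, and that at most $2F$ edges cross each bounding cut. The members with a neighbour outside on the left form an initial segment of $\mathcal A$, and those with one on the right form a final segment. This proves (a).

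The core is non-empty and sees nobody outside $\mathcal A$. By (\ref{eq:diam}), every edge crossing a bounding cut therefore has length in $(1-4F/M,1]$ at all times. This proves (b).

The gaps in the core vanish at time $1$, and hence at all times by Lemma \ref{lem:smooth}, so its members have a common velocity $\bar v_t$. By the same lemma and (\ref{eq:diam}), the velocity of any other member differs from $\bar v_t$ by at most $16F/(nM)$. By (\ref{eq:drag}) and (a), the function $\tau_t(j)-\bar v_ts_j$ has total variation at most $80F^2/n$ across the block. This proves (c).
\end{proof}

Call a cut $j$ \emph{taut} if $\tau_0(j)>F/256$, and \emph{slack} otherwise. A slack cut has tension at most $F/32$ at all times. Let $I$ be the set of cuts $i$ such that $K_{ij}>0$ for some taut $j$, and put
\[
\ell=\sum_{i\in I}y_0(i),\qquad R=\frac{256\,\ell}{F},\qquad\Phi(s)=\frac1\ell\sum_{i\in I}y_0(i)\,(s-s_i)_+.
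\]
Taut cuts exist by (\ref{eq:persist}), so $\ell>0$. The function $\Phi$ is convex, non-decreasing and $1$-Lipschitz, and $0\le\Phi(s_j)\le n^2$.

\begin{lemma}\label{lem:exit}
We have $\ell\le\min\{L,48n/\sqrt F\}$. The process $\Phi(S_t)$ is a submartingale, with drift at least $1/R$ at taut cuts. If $\sigma$ is a bounded stopping time and $X_t$ is taut for all $t<\sigma$, then
\begin{equation}\label{eq:exit}
\E\,\sigma\le R\,\E(S_\sigma-S_0)_+.
\end{equation}
\end{lemma}

\begin{proof}
Clearly $\ell\le L$. More than $F/256$ edges cross a taut cut $j$, and all lie in the interval $[z_0(j)-1,z_0(j)+1]$. This interval thus contains at least $\sqrt F/8$ agents. These intervals cover the gaps indexed by $I$. A maximal disjoint family of them has at most $8n/\sqrt F$ members, and after tripling their lengths these cover all the others. Hence $\ell\le48n/\sqrt F$.

By Lemma \ref{lem:walk}(iii), the drift at $j$ is $\ell^{-1}\sum_{i\in I}K_{ij}y_0(i)\ge0$. For taut $j$ this equals $\tau_0(j)/\ell\ge1/R$. Optional stopping now gives (\ref{eq:exit}).
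\end{proof}

\begin{lemma}\label{lem:main}
Let $m\ge10^5F$ and $W=\min\{nm,2Lm^2\}+5Fn$. Then
\begin{equation}\label{eq:A}
T'=O\big(\ell n^2/m+(1+\ell W/F)\log n\big).
\end{equation}
For the choice $m=10^6F^2$ we also have
\begin{equation}\label{eq:B}
T'=O\big(\ell n\sqrt F+(1+\ell W/F)\log n\big).
\end{equation}
\end{lemma}

\begin{proof}
Call a cut a \emph{gate} if it bounds a block or is one of $0,n$. Call it \emph{marked} if it is slack, is a gate, or lies inside a block.

An agent outside the blocks has degree less than $m$, so a unit interval containing it holds fewer than $m$ agents. Hence $W$ bounds the total degree of all agents outside blocks, together with the non-core members of any one block. By Lemma \ref{lem:walk}(iv), a step from outside a block cannot pass over its core. So $S_t$ increases by at most $W$ up to the first visit to a marked cut. By (\ref{eq:exit}), that visit takes expected time at most $RW$, from any start. By Markov's inequality, applied repeatedly, it occurs within
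\[
t_1=\lceil2RW\rceil\,\lceil6\log_2n\rceil
\]
steps, except with probability at most $n^{-6}$. We may assume that $h:=T'-t_1>0$, and it remains to bound $h$.

Put
\[
\nu=\frac F{32n^2},\qquad\Psi_t(j)=\tau_t(j)+\nu\Phi(s_j),\qquad\Gamma=\max_{\text{gates }j}\big(p_j+\nu\Phi(s_j)\big).
\]
We have $\Psi_t\le2F$ everywhere, $\Psi_t\le F/16$ at slack cuts, and $\Psi_t\le\Gamma$ at gates. Inside blocks $\Psi_t\le\Gamma+80F^2/n$, by Lemma \ref{lem:blocks}(c) and the convexity of $\Phi$. By Lemmas \ref{lem:walk}(ii) and \ref{lem:exit}, $\Psi_{t-u}(X_u)$ is a submartingale in $u$. Stopping it at the first marked cut, or at $u=t_1$, gives
\begin{equation}\label{eq:relax}
\Psi_t(j)\le\max\{\Gamma+80F^2/n,\ F/16\}+2Fn^{-6}\qquad(t_1\le t\le T').
\end{equation}
If there were no blocks, all marked cuts would be slack and the maximum could be replaced by $F/16$, contrary to (\ref{eq:persist}). So there is a block, and $n\ge m\ge10^5F$. Now (\ref{eq:persist}) and (\ref{eq:relax}) give $\Gamma\ge F/10$. Consequently, for $t_1\le t\le T'$, the function
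\[
Z_t(j)=\Gamma+100F^2/n-\Psi_t(j)
\]
is non-negative everywhere and at least $F/32$ at slack cuts.

Let $j_0$ be the rightmost gate attaining $\Gamma$. Then $p_{j_0}\ge\Gamma-F/32>0$, so $j_0$ bounds a block. Let $M$ be its size, taking the block on the right if there are two. Start the walk at $j_0$, and let $\sigma\le h$ be a stopping time such that $X_u$ is taut for $u<\sigma$. By Lemma \ref{lem:exit} and Lemma \ref{lem:blocks}(b),
\begin{equation}\label{eq:key}
\E\,Z_{T'-\sigma}(X_\sigma)+\frac\nu R\,\E\,\sigma\le Z_{T'}(j_0)\le\frac{108F^2}M.
\end{equation}
First stop at time $h$ or on reaching a slack cut. By (\ref{eq:key}), the latter has probability at most $32\cdot108F/M<1/2$. Thus $\E\,\sigma\ge h/2$, and
\begin{equation}\label{eq:h}
h\le\frac{216RF^2}{\nu M}=O(\ell n^2/M).
\end{equation}
This proves (\ref{eq:A}).

Now let $m=10^6F^2$. The numbers $p_j$ are integers and $\Phi$ is non-decreasing, so the choice of $j_0$ implies
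\begin{equation}\label{eq:integer}
p_j\le p_{j_0}-1\qquad\text{for every gate }j>j_0.
\end{equation}
Let $j_1$ be the next gate after $j_0$.

\smallskip\noindent{\sc Case 1:} \emph{$j_0$ and $j_1$ bound a block.} This block has size $M$. If $\nu M^2\ge1/8$, then (\ref{eq:h}) gives $h=O(\ell n\sqrt F)$. Otherwise, stop the walk at time $h$, on reaching a slack cut, or on passing over the core. In the last event, by Lemma \ref{lem:walk}(iv), it lands at a cut $j\le j_1$ to the right of the whole core. By Lemma \ref{lem:blocks}(a),
\[
\tfrac34(s_{j_1}-s_{j_0})\le s_j-s_{j_0}\le2M^2.
\]
So Lemma \ref{lem:blocks}(c) and (\ref{eq:integer}) give $Z_t(j)\ge3/4-2\nu M^2\ge1/2$. At slack cuts $Z_t\ge1/64$. By (\ref{eq:key}), the two events together have probability at most $64\cdot108F^2/M<1/2$. Unless the walk has passed over the core, $S_\sigma-S_0\le5FM$. Hence (\ref{eq:exit}) gives
\[
h/2\le R\big(5FM+2M^2\cdot64\cdot108F^2/M\big)=O(\ell FM)=O(\ell n\sqrt F).
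\]

\noindent{\sc Case 2:} \emph{no agent between $j_0$ and $j_1$ lies in a block.} If $\nu W\ge1/4$, then (\ref{eq:h}) gives $h\le4RW$. Otherwise, stop the walk at time $h$, on reaching a slack cut, or on reaching a cut $j\ge j_1$. In the last event, either $j=j_1$ or $j$ lies in the next block, to the left of its core. So $S_\sigma-S_0\le W$ in all events. At such a cut $j$, Lemma \ref{lem:blocks}(c) and (\ref{eq:integer}) give $Z_t(j)\ge1-\nu W\ge3/4$. As in Case 1, $\sigma=h$ with probability at least $1/2$, and (\ref{eq:exit}) gives $h\le2RW$.

\smallskip
In both cases (\ref{eq:B}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
With $L'$ and $H$ as in (\ref{eq:H}), put $F_0=(n^2/H)^{1/5}$ and $Q=n^2/F_0^2$. Then $n^{1/3}\le F_0\le n^{2/5}$, and
\[
B(n,L)=L'Q,\qquad\min\{nF_0,LF_0^3\}\le Q,\qquad n\sqrt{F_0}\le Q.
\]

Suppose first that $F\ge F_0$. Then $\ell=O(L')$ by Lemma \ref{lem:exit}. Take $m=10^5\max\{F,F_0^2\}$, so that $n^2/m\le Q$. If $F\le F_0^2$, then $W/F=O(\min\{nF_0,LF_0^3\}+n)=O(Q)$. If $F>F_0^2$, then $W/F=O(n)=O(Q)$. So (\ref{eq:A}) gives $T'=O(L'Q\log n)$.

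Suppose next that $F=\theta F_0$ with $\theta<1$, and take $m=10^6F^2$. Then $n\sqrt F\le\sqrt\theta\,Q$. Since $F>1/2$, also $W/F=O(\min\{nF,LF^3\}+n)=O(\sqrt\theta\,Q)$. By Lemma \ref{lem:exit}, $\ell\sqrt\theta\le\min\{L,48n/\sqrt{F_0}\}=O(L')$. So (\ref{eq:B}) gives $T'=O(L'Q\log n)$. As $T=T'+2n$, the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{thm:freeze}}\label{sect:freeze}

We need a coupling estimate of a standard kind.

\begin{lemma}\label{lem:couple}
Consider a stochastically monotone Markov chain $Y$ on an interval of integers, two states $i<i'$, and an integer $D\ge1$. Suppose that, at the states in $[i-D,i'+D]$, all steps have size at most two, the steps $-1,0,1$ are possible, and every possible step has probability at least $c$. Suppose also that $\phi(Y)$ has zero drift at those states, where the increments of $\phi$ on $[i-D-2,i'+D+2]$ lie in $[c,1/c]$. Then copies started at $i$ and $i'$ can be coupled as follows. If $\sigma$ is the first time at which they meet, or one has moved at least $D$, or $D^2$ steps have passed, then they are apart at time $\sigma$ with probability $O_c((i'-i)/D)$.
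\end{lemma}

\begin{proof}
We may assume that $i'-i\le D$. When the laws of the next states have disjoint supports, move the copies $Y,Y'$ independently. Otherwise, let them meet with the largest possible probability. The remaining parts of the two laws are still stochastically ordered, and we couple them monotonically. Up to time $\sigma$, the difference $\Delta_t=\phi(Y'_t)-\phi(Y_t)$ is then a non-negative martingale of size $O_c(D)$, whose steps have conditional variance $\Omega_c(1)$. Hence
\[
\E\,\sigma=O_c(\E\Delta_\sigma^2)=O_c(D\,\E\Delta_\sigma)=O_c(D(i'-i)).
\]
Markov's inequality bounds the probability that $\sigma=D^2$. Since $\E(\phi(Y_\sigma)-\phi(Y_0))^2=O_c(\E\,\sigma)$, and likewise for $Y'$, Chebyshev's inequality bounds the probability that either copy has moved $D$.
\end{proof}

Let $A$ be a large absolute integer constant. Let $J\ge k\ge k_0$ be integers, where $k_0$ is large in terms of $A$, and put
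\[
F=4k^2,\qquad N=20k^2J,\qquad\Lambda=AJ,\qquad\epsilon=\frac{k^2}{10J}.
\]
Note that $4\epsilon=F^2/(2N)\le k$. We use a symmetric sequence of clusters. From the left end up to and including the central cluster, their sizes are as follows.
\begin{center}
\begin{tabular}{ll}
tip: & $N,\ 1,\ 4k^2$\\
buffer: & $J$ copies of $1,\ 5k^2$\\
junction: & $1,\ 4k^2+k,\ k,\ 4k+1$\\
bar: & $A^2\Lambda$ copies of $k,\ 5k$\\
cells: & $\Lambda$ copies of $k,\ 8k,\ k,\ 5k$
\end{tabular}
\end{center}
A \emph{cell} is a triple $k,8k,k$. As in \cite{YG}, it \emph{settles} when its outer clusters first come within distance one. Until then, the two tensions in the cell have sum greater than $2F$.

We study the process which averages over the graph in which consecutive clusters are adjacent and the settled cells are closed. At the end we check that this is the receptivity graph. Let $\tau_t$ be the tension at time $t$, where at a settling time the new edges are not yet counted. Let $t^*$ be the time at which the last cells settle. Everything below concerns times $t\le t^*$. Number the proper cuts on each side outwards from the centre, and write $|j|$ for the number given to the cut $j$. The cells then occupy $|j|\le4\Lambda$.

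Let $\Sigma$ be the sum of all degrees. For a proper cut $i$ in the left half, let
\[
\psi_i(j)=\min\{s_j,\ \Sigma-s_j,\ s_i\}/s_i,
\]
a concave function of $s_j$. Let $i_0$ be the cut just left of the central cluster and $i_1$ the cut between the junction and the bar. Using the current graph, put
\[
V=F\psi_{i_0},\qquad U=(F+\epsilon)\psi_{i_1}.
\]
When a symmetric pair of cells is closed, $U$ does not change, and $V$ can only decrease at the cuts outside the pair.

At the first three proper cuts we have $s_j\le2N^2$ and $s_{i_1}-s_j\ge25k^4J$. At all proper cuts in the left half we have $s_j\ge N^2$ and $s_{i_0}-s_j\le26k^4J$. It follows that
\begin{equation}\label{eq:barriers}
U\le F\ \text{ at the three outermost proper cuts},\qquad V\ge F-4\epsilon\ \text{ at all proper cuts}.
\end{equation}
The initial configuration is the one with $\tau_0=(F+\epsilon/2)\psi_{i_1}$ on proper cuts and no settled cells.

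The first assertion of the next lemma and its proof follow \cite[Lemma 5.2]{YG}.

\begin{lemma}\label{lem:order}
The tension exceeds $F$ at all proper cuts from the inner cut of the outermost unsettled cell to the centre. Hence the cells settle one symmetric pair at a time, from the outside in. Moreover $\tau_t\ge V$ at all proper cuts.
\end{lemma}

\begin{proof}
We use induction and Lemma \ref{lem:walk}(ii). From the inner cut of that cell, the walk goes to its outer cut with probability $1/10$, stays put with probability $23/70>1/10$, and otherwise moves inwards. The two tensions in the cell have sum greater than $2F$, so the new tension at the inner cut exceeds $F$. From the other cuts in question, one step leads only to such cuts or their mirror images. So only the outermost unsettled pair can settle next, and closing it only raises tensions.

At $i_0$ and its mirror image the tension thus exceeds $F=V$. At every other proper cut $\E_jV(X_1)=V(j)$, by Lemma \ref{lem:walk}(iii). So an update preserves the bound by $V$. Closing a pair also preserves it. Indeed, $V$ does not increase outside the pair, and between the two cells the tension exceeds $F\ge V$. In the cells themselves, the $k^2$ new edges have length at least $1/2$ by (\ref{eq:barriers}), which lifts the tension above $F$.
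\end{proof}

\begin{lemma}\label{lem:cycle}
At all times, $\tau_t\le5k^2$ at every proper cut, and $\tau_t(j)\le U(j)$ for $|j|\ge6\Lambda$. At every settling time,
\begin{equation}\label{eq:invariant}
\tau_t\le U\ \text{ at all proper cuts},\qquad\tau_t(j)\le F+\epsilon/2\ \text{ for }|j|\le7\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
Up to the first settling time, $\tau_t\le\tau_0$ by concavity, so all the assertions hold. Suppose that (\ref{eq:invariant}) holds at a settling time before $t^*$, and restart the clock there. Let $\mathcal C$ consist of the two cuts of the settling cell on the left, and let $\mathcal C'$ be its mirror image. Up to and including the next settling time,
\begin{equation}\label{eq:pulse}
\tau_t(j)=\E_j\,\tau_0(X_t)+e\,\Pb_j(X_t\in\mathcal C\cup\mathcal C')\qquad(t\ge1),
\end{equation}
where $X$ is the walk for the new graph and $e\in[k^2/2,k^2]$ is the total length of the new edges in one cell. Put $D_0=A\Lambda$.

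In the cells and in the bar, away from the junction, Lemma \ref{lem:couple} applies to two chains, with an absolute constant $c$. One is $X$, on the proper cuts, with $\phi=s/k^2$. The other is the walk on clusters with transition operator $P$. For it, $\phi$ is the vector of constant tension $F$, whose gaps are $2/5$, $1/2$ or $4/5$. In both cases the transition probabilities come from a finite list independent of $k$. For example, from the left cut of a settled cell, $X$ takes the steps $-1,0,1,2$ with probabilities $\frac35,\frac3{10},\frac1{30},\frac1{15}$.

\smallskip\noindent{\sc Claim 1:} \emph{Let $|i|\le4\Lambda$ and let $1\le D\le D_0$ be an integer. If $t\ge D^2$, or if $j$ is more than $D+3$ proper cuts from $i$, then $\Pb_j(X_t=i)=O(1/D)$.}

\smallskip
By Lemma \ref{lem:walk}(i), this probability is $\nabla(P^t\mathbf 1_{\{a>j\}})(i)$. Couple the cluster walks started on the two sides of $i$, keeping them together once they meet. The quantity is at most the probability that $j$ separates them at time $t$. Under either hypothesis this requires them to be apart at the time $\sigma$ of Lemma \ref{lem:couple}.

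\smallskip\noindent{\sc Claim 2:} \emph{For $j\in\mathcal C$ and $t\le2D_0^2$ we have $\Pb_j(X_t\in\mathcal C)=\Omega(1/D_0)$.}

\smallskip
By Lemma \ref{lem:walk}(i) and (ii), $P$ is self-adjoint for the form $\langle u,u'\rangle=\sum_j\nabla u(j)\,\tau[u'](j)$. Let $\nabla u=\mathbf 1_{\mathcal C}$, so that $\tau[u]=10k^2\mathbf 1_{\mathcal C}$ on proper cuts. For $t\le D_0^2$,
\[
10k^2\sum_{j\in\mathcal C}\Pb_j(X_{2t}\in\mathcal C)=\langle P^tu,P^tu\rangle\ge\sum_iK_{ii}\Big(\sum_{j\in\mathcal C}\Pb_j(X_t=i)\Big)^2.
\]
By Doob's inequality, with probability at least $1/2$ the walk stays within $O(D_0)$ proper cuts of its start up to time $t$. For large $A$ those cuts lie in the bar and the cells, where $K_{ii}\ge k^2$. So the right side is $\Omega(k^2/D_0)$, by Cauchy-Schwarz. Thus for each even time the claim holds for one of the two cuts of $\mathcal C$. The walk goes from either of them to either of them with probability $\Omega(1)$, so one or two extra initial steps give the claim in general.

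\smallskip\noindent{\sc Claim 3:} \emph{No cell settles at the times $1\le t\le2D_0^2$.}

\smallskip
Let $j\in\mathcal C$, and form $V$ with the new graph. Closing the pair added $O(k^2)$ to the sum of the degrees, so Lemma \ref{lem:order} gives $\tau_0\ge V-O(k^4/N^2)$. The function $V$ has slope at most $F/N^2$ in absolute value, and bends only at the two central cuts. Hence $V(j)\ge F-O(k^4\Lambda/N^2)$. By Lemma \ref{lem:walk}(iii), $V(X_t)$ has drift $-O(k^4/N^2)$ at those two cuts and zero elsewhere. By Claim 1, they are visited $O(D_0)$ times in expectation up to time $2D_0^2$. So (\ref{eq:pulse}) and Claim 2 give
\[
\tau_t(j)\ge F-O(k^4D_0/N^2)+\Omega(k^2/D_0)=F-O(A^2/J)+\Omega\big(k^2/(A^2J)\big)>F,
\]
as $k\ge k_0$. The tensions between $\mathcal C$ and $\mathcal C'$ exceed $F$ at time $0$, and by averaging they continue to do so. This proves Claim 3.

\smallskip
By Doob's inequality there is an absolute $c_1\in(0,1)$ such that a walk started at $|j|\le6\Lambda$ stays in $|\cdot|\le7\Lambda$ for $t_2=\lceil c_1\Lambda^2\rceil$ steps with probability at least $1/2$. Suppose that either $|j|=6\Lambda$ and $t\le t_2$, or $|j|\le6\Lambda$ and $t=t_2$. Then (\ref{eq:invariant}), (\ref{eq:pulse}) and Claim 1 give
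\[
\tau_t(j)\le F+\tfrac34\epsilon+O(k^2/\Lambda)=F+\tfrac34\epsilon+O(\epsilon/A)\le F+\epsilon=U(j).
\]
Now $\E_jU(X_1)\le U(j)$ by concavity, and in the bar the walk moves by at most one proper cut. By induction, $\tau_t\le U$ on $|j|\ge6\Lambda$ for $t\le t_2$, and at all proper cuts from time $t_2$ to the next settling time. Also, from any start, one step lands in $\mathcal C$ with probability at most $1/3$, and likewise for $\mathcal C'$. So (\ref{eq:pulse}) gives $\tau_t\le F+\epsilon+\frac23k^2\le5k^2$.

It remains to prove the second part of (\ref{eq:invariant}) at the next settling time $t'$. By Claim 3, $t'>2D_0^2$. So during $[t'-D_0^2,t']$ the tensions at all proper cuts lie in $[F-4\epsilon,F+\epsilon]$. Some cut $j'$ of a settling cell has $\tau_{t'}(j')\le F$. Given $|j|\le7\Lambda$, couple the walks from $j$ and $j'$ by Lemma \ref{lem:couple} with $D=D_0$, and stop the two martingales $\tau_{t'-u}(X_u)$ at $\sigma$. This gives
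\[
\tau_{t'}(j)-\tau_{t'}(j')\le5\epsilon\cdot O(\Lambda/D_0)=O(\epsilon/A)\le\epsilon/2,
\]
which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freeze}]
We first check that our graph is the receptivity graph up to time $t^*$. By (\ref{eq:barriers}) and the last two lemmas, the three outermost tensions on each side lie in $[F-F^2/(2N),F]$. So the first three gaps are at most one, and the first two have sum greater than one.

Around the junction the tensions lie in $[F-k,F+k]$. There are three gaps of the form $\tau/(F+k)\le1$, and between two of them lies a gap of the form $\tau/(k(F+k))$. Its sum with either neighbour exceeds one, because $(F-k)(1+1/k)>F+k$.

All tensions at proper cuts lie in $[F-k,5k^2]$. So the remaining gaps outside cells lie in $[0.79,1]$, and the gaps inside cells lie in $[0.38,1]$. A settled cell has length at most one, by (\ref{eq:triple}). Thus no edge is lost, and none appears except by settling. The process therefore obeys (\ref{eq:update}) and is not frozen before $t^*$.

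At tension $F$, an unsettled cell has length $1$ and a settled one has length $4/5$. At times $0$ and $t^*$ all tensions at proper cuts are $F(1+O(1/J))$, and there are $O_A(J)$ clusters. So between these times the width decreases by $\frac25(\Lambda-1)-O_A(1)\ge\Lambda/3$. By (\ref{eq:drag}), each end cluster moves at most $F/N^2$ per step. Hence
\[
t^*\ge\frac{\Lambda N^2}{6F}\ge k^2J^3.
\]

The configuration has $O_A(k^2J)$ agents and width $O_A(J)$. Given $n^{1/3}\le L\le n$ with $n$ large, take $J=\lfloor\gamma L\rfloor$ and $k=\max\{k_0,\lfloor\gamma\sqrt{n/L}\rfloor\}$ for a small absolute $\gamma>0$. Then $J\ge k$, there are at most $n$ agents, the width is at most $L$, and $k^2J^3=\Omega(nL^2)$.
\end{proof}

\begin{remark}
Theorem \ref{thm:upper} concerns a single phase, and we do not claim that our lower bounds for $f_1(n,L)$ are sharp when $L=o(n)$. The best upper bound we know is still the one in (\ref{eq:known}). For a large fixed width, the exponent of the worst-case freezing time thus lies between $6/5-120/L$ and $2$. By Theorem \ref{thm:upper}, an example of fixed width with exponent greater than $6/5$ would have to change its graph at least $n^\delta$ times for some $\delta>0$. The correct logarithmic factor in $g(n)$ also remains open.
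\end{remark}

\end{document}
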